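\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\nSS}[1]{\|#1\|_{\mathrm{SS}}}
\newcommand{\nRU}[1]{\|#1\|_{\mathrm{RU}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{\textbf{When Can Heterogeneity Imitate Complexity?}\\
\textbf{Collective Rationalizability with Many Attributes}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pooled choices can suggest that some comparisons are hard when subjects merely differ. This paper asks which models of comparison difficulty can be \textit{imitated}: their binary choice probabilities, for every number of attributes, are those of a heterogeneous population whose members all satisfy Simple Scalability. First, when difficulty is an arbitrarily weighted sum of attribute dissimilarities, some nontrivial continuous model is imitable if and only if the dissimilarity is of negative type. Second, in the tradeoff model of Shubatt and Yang the error rate is a continuous function of the ratio of disadvantages to advantages. On $d$ binary attributes, the factor by which this model violates collective rationalizability grows at most polynomially in $d$ if and only if that function is a power series with polynomially bounded coefficients. Third, if the tradeoff model never chooses a dominated option, imitation forces errors to vanish exactly linearly near dominance. In the tradeoff model, a logit link is imitable once a fixed tremble is added, and a probit link never is. Shubatt and Yang's preferred specification is imitable at curvature $\gamma=1$, and no tremble short of pure noise makes it imitable at $\gamma\notin\{1,2\}$. At $\gamma=2$ it is not imitable without trembles; the case with trembles is left open.
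\end{abstract}

\section{Introduction}

Consider products described by equally valuable features. Suppose that whenever $x$ has $a$ features that $y$ lacks, and $y$ has $b<a$ features that $x$ lacks, a share $b/(a+b)$ of subjects choose $y$. One reading is that everybody prefers $x$ but finds tradeoffs hard to aggregate. Another is that nobody errs: each person has her own order of priority over features, and picks the product that wins on the first feature where the two differ. With uniformly distributed priorities, the two readings give the same pooled frequency on every pair (Restle, 1961; Tversky, 1972). They disagree completely about whether anyone would gain from simpler menus. Is this coincidence typical of models of complexity, or is it an exception?

Si (2026) supplies the right benchmark. Pooled choices satisfy \textit{Collective Simple Scalability} if they are an average over people whose choice probabilities each depend on their own utilities alone. That paper describes this set as a polytope, develops a test for membership, and asks when and why violations arise. It also reports that with five or fewer options, no distance-based model of difficulty produces a violation. Separating the two explanations therefore takes larger designs. There the polytope is hard to use: its linear description has a block for every ranking of the options, and its facets are unknown.

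This paper answers the question for additive models of difficulty on many attributes. I call a model \textit{exactly imitable} if it satisfies Collective Simple Scalability on every finite set of options. I call it \textit{imitable with trembles} if it does so after being mixed with a coin flip, at a rate below one that does not depend on the set. The imitating population is unrestricted. Its members may have nonlinear and nonmonotone tastes and their own forms of noise, and it may be chosen afresh for each set of options.

The first result concerns how difficulty is measured (Theorem \ref{thm:metric}). Let difficulty be a sum of attribute dissimilarities with arbitrary positive weights, and let choice depend on it continuously. Some model in which difficulty matters is imitable if and only if the dissimilarity is of negative type, that is, a squared Euclidean distance. In particular, with linear utility and a continuous, strictly increasing link, $\ell_p$ difficulty is imitable for some link exactly when $p\le2$. The two leading models, the $\ell_1$ model of Shubatt and Yang (2026) and the Euclidean model of He and Natenzon (2023), both lie on the side where imitation is possible.

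The main result concerns the $\ell_1$, or tradeoff, model (Theorem \ref{thm:link}). In this model the probability of choosing the worse option is a continuous function $\eta(q)$ of the ratio $q=b/a$. Let $\Lambda_d$ be the factor by which choice probabilities on $d$ binary attributes must be shrunk toward $1/2$ before heterogeneity can produce them. Then
\[
\Lambda_d\text{ is polynomially bounded}\iff \eta(q)=\sum_{j\ge0}\eta_jq^j\text{ on }[0,1),\text{ with }\eta_j\text{ polynomially bounded}.
\]
If $\eta$ is not a power series on $[0,1)$, then $\Lambda_d$ is exponentially large for infinitely many $d$. Thus unrestricted heterogeneity is rigid: if it imitates the model, error rates on any interval of ratios determine the error rates at all others.

The third result concerns comparisons that are almost trivial (Theorem \ref{thm:dom}). If the tradeoff model never chooses a dominated option and is exactly imitable, then $\eta(q)\le q/(1+q)$ and $\eta'(0)>0$. So the opening example has the most apparent errors that heterogeneity can generate. Heterogeneity also cannot generate too few: errors of order $q^2$ rule it out.

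Together with explicit constructions of imitating populations, these results sort the familiar links of the tradeoff model in an unexpected way (Proposition \ref{prop:app}). Logit is imitable with trembles and probit is not. The rule $a^\gamma/(a^\gamma+b^\gamma)$ is imitable with trembles exactly when $\gamma$ is an integer. Without trembles, the specification preferred by Shubatt and Yang is imitable exactly when its curvature is $\gamma=1$.

Two limits should be stated at the outset. The results concern exact probabilities, and the violations may be small and need many attributes; I make no claim about sample sizes. Also, the equivalence in Theorem \ref{thm:link} is about polynomial growth. For a fixed tremble I obtain necessary conditions and sufficient conditions that differ in how fast the coefficients may grow, and the Shubatt--Yang specification with $\gamma=2$ falls between them.

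\paragraph{Related Literature.}
The individual models come from the literature on stochastic transitivity (Krantz, 1964; Tversky and Russo, 1969; Halff, 1976; He and Natenzon, 2024). Lottery versions of the tradeoff model go back to Fishburn (1978) and Blavatskyy (2011). Shubatt and Yang (2026) give experimental evidence that heterogeneity does not fully account for their findings. My question is what pooled binary frequencies alone can establish. Particular cases of imitation are classical, notably the opening example and correlated probit. My other exact examples rest on the formula for the sign of a stable variable (Zolotarev, 1986). Angel, Kechris, and Lyons (2014) also build random rankings from metrics of negative type. To my knowledge, the converse results proved here are new, even against the smaller class of random utility models.

That class has long resisted a usable description for binary choice (Block and Marschak, 1960; Fishburn, 1992). Its known restrictions are largely combinatorial, such as the fence inequalities of Gr\"otschel, J\"unger, and Reinelt (1985). For random utility, these give the upper bound in Theorem \ref{thm:dom} when $1/q$ is an integer. The restrictions used here are analytic. They combine the dyadic decomposition of a triangular matrix (Kwapie\'n and Pe\l czy\'nski, 1970) with hypercontractivity, in the manner of Kahn, Kalai, and Linial (1988). The conclusions resemble the theorems of Schoenberg (1938) on positive definite functions of a distance, and of Chierichetti and Kumar (2015) on random hashing. Those theorems start from positive semidefinite matrices, and choice margins have no such positivity.

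Section \ref{sec:model} sets up the problem and treats measures of difficulty. Section \ref{sec:trade} studies the tradeoff model, Section \ref{sec:app} applies the results to four specifications, and Section \ref{sec:conc} concludes. Proofs are in the Appendix.

\section{Collective Rationalizability with Many Attributes}\label{sec:model}

Section \ref{sec:setup} defines imitation. Section \ref{sec:ineq} gives a family of inequalities that every population satisfies, and Section \ref{sec:metric} uses them to classify additive measures of difficulty.

\subsection{Imitation by a Heterogeneous Population}\label{sec:setup}

A \textit{choice rule} on a finite set $Z$ is a map $\rho:Z^2\to[0,1]$ with $\rho(x,y)+\rho(y,x)=1$. Its \textit{margin} is the antisymmetric matrix $A=2\rho-1$.

\begin{definition}[\textbf{Individual and Collective Models}]\

\begin{enumerate}[(i).]
\item A rule satisfies Simple Scalability (SS) if there is a strict ranking $\succ$ of $Z$ such that $x\succ y$ implies $\rho(x,z)\ge\rho(y,z)$ for all $z$.
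\item A rule satisfies Collective SS if it is a convex combination of SS rules, called types.
\item A rule is a Random Utility (RU) rule if it is a convex combination of rules that choose deterministically according to strict rankings.
\end{enumerate}
\end{definition}

Part (i) is the closure of the usual class $\rho(x,y)=F(u(x),u(y))$, which is also the convention in Si (2026).

The margins of Collective SS rules form a compact convex set that is symmetric about zero, and so do those of RU rules. The margin that is $\pm1$ on a single pair $\{x,y\}$ and zero elsewhere is an RU margin (McGarvey, 1953). To see this, average a ranking that starts with $x,y$ and one that reverses the other options and ends with $x,y$. Hence the two sets are the unit balls of norms, which satisfy
\begin{equation}\label{eq:norms}
\nSS{A}\le\nRU{A}\le\sum_{\{x,y\}}|A(x,y)|.
\end{equation}
For $\lambda\in(0,1]$, the trembling rule $\lambda\rho+(1-\lambda)/2$ satisfies Collective SS if and only if $\lambda\nSS{A}\le1$. By duality, $\nSS{A}$ is also the largest factor by which $A$ exceeds the best population on a linear score. Restricting a rule to a subset cannot increase either norm.

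\begin{definition}[\textbf{Imitation}]\

A model is a family of choice rules on finite sets. It is \textbf{exactly imitable} if all its margins satisfy $\nSS{A}\le1$. It is \textbf{imitable with trembles} if $\sup\nSS{A}<\infty$.
\end{definition}

\subsection{A Family of Inequalities}\label{sec:ineq}

Fix $K\ge2$ and $m\ge1$, and write $[K]=\{1,\dots,K\}$. A \textit{design} assigns options $x^i$ and $y^j$ in $Z$ to the words $i,j\in[K]^m$, with repetitions allowed. Let $\Pi$ be the $K\times K$ matrix with all entries $1/K$. For a complex $K\times K$ matrix $T$ whose rows and columns sum to one, define the \textit{score}
\[
\langle T,A\rangle=K^{-m}\sum_{i,j\in[K]^m}\ \prod_{\ell=1}^mT(i_\ell,j_\ell)\ A(x^i,y^j).
\]

\begin{lemma}[\textbf{Score Inequality}]\label{lem:score}\

Suppose that $T-\Pi$ has operator norm at most $\theta\in(0,1]$. For every design and every margin $A$,
\[
|\langle T,A\rangle|\le11\,(\log_2K)\,\min\Big\{m,\ \frac1{1-\theta}\Big\}\,\nSS{A}.
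\]
\end{lemma}

When $T$ is nonnegative, the score is the average margin in a randomized experiment, and the bound is empty. When $T$ has negative or complex entries, the score extrapolates beyond feasible experiments, and its absolute weights sum to a number exponential in $m$. The lemma says that the choices of any population can nevertheless be extrapolated stably. For $\theta<1$ the bound does not depend on $m$.

\subsection{Which Measures of Difficulty Can Be Imitated?}\label{sec:metric}

Let $S$ be a set of attribute levels. A \textit{dissimilarity} is a symmetric function $\delta:S^2\to[0,\infty)$ that vanishes on the diagonal and is not identically zero. It is of \textit{negative type} if $\sum_{s,s'}v(s)v(s')\delta(s,s')\le0$ for every finitely supported real $v$ that sums to zero.

An option is $x=(u_x,x_1,\dots,x_d)\in\R\times S^d$. Its utility $u_x$ can be set freely, for instance through a payment. An \textit{additive difficulty model} consists of the rules
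\[
\rho(x,y)=H\Big(u_x-u_y,\ \sum_{k=1}^dw_k\,\delta(x_k,y_k)\Big)
\]
for all $d$, all positive weights $w_k$, and all finite sets of options. The response function $H$ takes values in $[0,1]$, satisfies $H(t,D)+H(-t,D)=1$, and is continuous in $D>0$. \textit{Difficulty matters} if $H(t,\cdot)$ is nonconstant on $(0,\infty)$ for some $t$.

\begin{theorem}[\textbf{Characterization of Imitable Measures of Difficulty}]\label{thm:metric}\

For a dissimilarity $\delta$, the following are equivalent:
\begin{enumerate}[(i).]
\item Some additive difficulty model in which difficulty matters is imitable with trembles.
\item Some additive difficulty model in which difficulty matters consists of RU rules.
\item $\delta$ is of negative type.
\end{enumerate}
Moreover, in any additive difficulty model that is imitable with trembles, each $H(t,\cdot)$ extends holomorphically from $(0,\infty)$ to the half-plane $\re D>0$.
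\end{theorem}

The idea is to extrapolate the score toward lower difficulty. If $\delta$ is not of negative type, Lemma \ref{lem:score} permits extrapolation to a \textit{negative} difficulty. Rescaling the weights then extends $H(t,\cdot)$ to a bounded entire function, which must be constant.

\begin{example}[Minkowski difficulty]
Let $1\le p<\infty$, and let $G$ be continuous and strictly increasing with $G(r)+G(-r)=1$. On finite subsets of $\R^d$, for all $d$, consider
\[
\rho(x,y)=G\Big(\frac{\sum_k(x_k-y_k)}{\|x-y\|_p}\Big).
\]
If $p\le2$ and $G$ is a symmetric $p$-stable distribution function, this is the RU rule of the utility $\sum_k(1+\xi_k)x_k$ with independent $\xi_k\sim G$.

If $p>2$, no $G$ is imitable, even with trembles. Take $S=\{-1,0,1\}$ and $\delta(s,s')=|s-s'|^p$. Map an option $(u,s_1,\dots,s_d)$ to the vector with coordinates $u$ and $\pm(w_k/2)^{1/p}s_k$, using both signs for each $k$. This gives the additive difficulty model $H(t,D)=G(t/(|t|^p+D)^{1/p})$. The vector $v=(1,-2,1)$ gives the quadratic form the value $2(2^p-4)>0$, so $\delta$ is not of negative type.
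\end{example}

\section{Tradeoff Complexity}\label{sec:trade}

Theorem \ref{thm:metric} shows that imitation is possible under $\ell_1$ difficulty. This section asks for which links it occurs. Section \ref{sec:char} gives the characterization, Section \ref{sec:fixed} treats a fixed tremble, and Section \ref{sec:dom} treats errors near dominance.

Options are vectors in $\R^d$, with attributes measured in utility units. For $x\ne y$, the advantage and disadvantage of $x$ are $a=\sum_k(x_k-y_k)^+$ and $b=\sum_k(y_k-x_k)^+$.

\begin{definition}[\textbf{Tradeoff Model}]\

A link is a continuous $G:[-1,1]\to[0,1]$ with $G(r)+G(-r)=1$. The tradeoff model with link $G$ consists of the rules
\[
\rho(x,y)=G\Big(\frac{a-b}{a+b}\Big)
\]
on all finite subsets of $\R^d$, for all $d$. Its error function is $\eta(q)=G\big(-\frac{1-q}{1+q}\big)$ for $q\in[0,1]$.
\end{definition}

When $a>b$, the worse option is chosen with probability $\eta(b/a)$. Shubatt and Yang (2026) also require $G$ to be increasing, which I do not need.

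Let $A_d$ be the margin of the model on $\{0,1\}^d$, and let $\Lambda_d=\nSS{A_d}$ be its \textit{violation factor}.

\begin{remark}\label{rem:cube}
Binary attributes suffice. A finite set of rational vectors can be shifted, rescaled, and written in unary, which embeds it in a cube and preserves all ratios $b/a$. Real vectors follow by continuity. So the model is exactly imitable if and only if $\sup_d\Lambda_d\le1$, and imitable with trembles if and only if $\sup_d\Lambda_d<\infty$.

The same criteria govern Shubatt and Yang's model for lotteries, given a continuous, strictly increasing Bernoulli utility on an interval. There $a$ and $b$ are the integrals of the positive and negative parts of the difference of utility quantile functions. Finitely many simple lotteries embed in some $\R^d$. Conversely, $x\in\{0,1\}^d$ corresponds to $d$ equally likely prizes with utilities $u_0+\varepsilon(2k+x_k)$, $k=1,\dots,d$.
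\end{remark}

\subsection{Characterization of Imitable Links}\label{sec:char}

\textbf{\textit{Step 1: Construct populations.}} Give each person a linear utility on $\{0,1\}^d$ with independent positive stable weights. Everyone then chooses deterministically and values every attribute. The pooled choices nevertheless follow a tradeoff model exactly, and Fourier inversion in the stability index recovers every power of the ratio. For $x\ne y$, write $q=\min(a,b)/\max(a,b)$ and $A^{(j)}(x,y)=\sgn(a-b)\,q^j$, with $0^0=1$.

\begin{lemma}[\textbf{Stable Tastes}]\label{lem:stable}\

For $\varphi\in(0,\pi)$, the tradeoff model with error function
\[
\eta^\varphi(q)=\frac{\arg(1+qe^{\mathrm i\varphi})}{\varphi}
\]
consists of RU rules. So does its limit $q/(1+q)$ as $\varphi\to0$. On every cube, $\nRU{A^{(0)}}\le1$ and $\nRU{A^{(j)}}\le\pi j$ for $j\ge1$.
\end{lemma}

\textbf{\textit{Step 2: Construct designs.}} For the converse, I vary the amount of tradeoff while holding the utility difference fixed. Split $3m$ attributes into $m$ triples. In each triple, $x$ lacks exactly one attribute and $y$ has exactly one. Then $a-b=m$, and $b$ counts the triples in which $y$ has what $x$ lacks. Let $f_b$ be the average margin over the pairs with a given $b$, and let $\Delta$ be the forward difference. Lemma \ref{lem:score} implies that every Collective SS rule satisfies
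\begin{equation}\label{eq:test}
\binom mj\,|\Delta^jf_0|\le18\,m\,3^j,\qquad j=0,\dots,m;
\end{equation}
see \eqref{eq:cauchy} in the Appendix. These are linear inequalities in pooled frequencies. They are also a discrete form of Cauchy's estimates for the derivatives of an analytic function. Larger blocks extend the region of analyticity until it fills the unit disc in $q$.

\begin{theorem}[\textbf{Characterization of the Violation Factor}]\label{thm:link}\

For a tradeoff model, the following are equivalent:
\begin{enumerate}[(i).]
\item $\Lambda_d$ is bounded by a polynomial in $d$.
\item $\nRU{A_d}$ is bounded by a polynomial in $d$.
\item $\eta(q)=\sum_{j\ge0}\eta_jq^j$ for all $q\in[0,1)$, where $|\eta_j|$ is bounded by a polynomial in $j$.
\end{enumerate}
If $\eta$ is not given on $[0,1)$ by any power series in $q$, there is $c>0$ such that $\Lambda_d\ge e^{cd}$ for infinitely many $d$.
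\end{theorem}

In particular, (iii) is necessary for imitation, with or without trembles. A kink at one interior ratio, or a fractional power at dominance, separates the model from every heterogeneous population. The equivalence of (i) and (ii) shows that, at this scale, individual noise adds nothing to what deterministic tastes can imitate.

\subsection{Imitation with a Fixed Tremble}\label{sec:fixed}

The next result gives two sufficient conditions for a bounded violation factor, and one more necessary condition. For $\omega\in[0,\pi/2)$, let
\[
Q_\omega(r)=\frac{r}{\cos^2\omega+r^2\sin^2\omega}.
\]

\begin{proposition}[\textbf{Bounded Violation Factors}]\label{prop:fixed}\

\begin{enumerate}[(i).]
\item If $\eta(q)=\sum_j\eta_jq^j$ on $[0,1)$, then $\nRU{A_d}\le|1-2\eta_0|+2\pi\sum_jj|\eta_j|$ for all $d$.
\item If $2G-1=\sum_kc_kQ_{\omega_k}$ with $0\le\omega_k\le\bar\omega<\pi/2$, then $\nRU{A_d}\le C\sum_k|c_k|$ for all $d$, where $C$ depends only on $\bar\omega$.
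\item If $G$ agrees on $[0,1]$ with a polynomial of degree at least three, then $\Lambda_d$ is unbounded.
\end{enumerate}
\end{proposition}

Thus $\sum_jj|\eta_j|<\infty$ suffices for imitation with trembles. Part (ii) reaches error functions with poles on the unit circle, whose coefficients do not tend to zero. It uses a different population, with lexicographic and nonmonotone tastes.

\subsection{Errors Near Dominance}\label{sec:dom}

Suppose now that a dominated option is never chosen, so that $\eta(0)=0$. Every type in an exactly imitating population must then respect dominance. This bounds the error rate on both sides.

\begin{theorem}[\textbf{Errors Are of First Order}]\label{thm:dom}\

If a tradeoff model with $\eta(0)=0$ is exactly imitable, then
\[
\eta(q)\le\frac q{1+q}\quad\text{for all }q\in[0,1],\qquad\text{and}\qquad\eta'(0)>0.
\]
Both bounds are sharp: $q/(1+q)$ is exactly imitable, and every slope in $(0,1]$ occurs.
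\end{theorem}

The intuition for the lower bound is as follows. Since the link is continuous, a small proportional surplus of attributes cannot settle most comparisons. A monotone ranking can ignore such a surplus only if some single attribute has large influence. A person with that ranking will sometimes give up a fixed fraction of all attributes to obtain this one. Averaging over attributes produces errors of order $1/d$ at a ratio of order $1/d$.

\begin{example}[Three attributes]
Compare each single attribute with the bundle of the other two. A type that respects dominance can choose the single attribute with positive probability in at most one of these three problems. Hence $\eta(1/2)\le1/3$. This restriction involves only six options.
\end{example}

\section{Application: Four Specifications}\label{sec:app}

Consider the following versions of the tradeoff model, with $\beta>0$, $\gamma>0$, and $0\le\kappa<1/2$.

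\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|ll|}
\hline
Logit & $G(r)=1/(1+e^{-\beta r})$\\
Probit & $G(r)=\Phi(\beta r)$\\
Power ratio & $\rho(x,y)=a^\gamma/(a^\gamma+b^\gamma)$\\
Shubatt--Yang & $G(r)=1-\kappa-(\frac12-\kappa)(1-r)^\gamma$ for $r\ge0$\\
\hline
\end{tabular}
\end{center}

Here $\Phi$ is the standard normal distribution function. The third row is the power case of Blavatskyy (2011). The fourth is the preferred specification of Shubatt and Yang (2026).

\begin{proposition}[\textbf{Imitation of Standard Links}]\label{prop:app}\

\begin{enumerate}[(i).]
\item The logit model is imitable with trembles for every $\beta$, and exactly imitable for all small enough $\beta$.
\item The probit model is not imitable with trembles for any $\beta$.
\item The power ratio model is imitable with trembles if and only if $\gamma$ is an integer. It is exactly imitable if and only if $\gamma=1$.
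\item The Shubatt--Yang model is exactly imitable if $\gamma=1$, and is not imitable with trembles if $\gamma\notin\{1,2\}$. When $\kappa=0$, it is exactly imitable if and only if $\gamma=1$.
\end{enumerate}
\end{proposition}

\begin{remark}
The gap at $\gamma=2$ closes if types must share the model's dominance property: for some $\kappa_i$, type $i$ chooses a dominant option with probability $1-\kappa_i$, and chooses no option with higher probability. The margin of type $i$ is then $1-2\kappa_i$ times an SS margin, and these factors average to $1-2\kappa$. Dividing by $1-2\kappa$ gives an exact imitation of the model with $\kappa=0$. So, for every $\kappa$, such types can exactly imitate the Shubatt--Yang model only if $\gamma=1$.
\end{remark}

When a model is not exactly imitable, its choice probabilities lie outside the Collective SS polytope for some finite $d$. The polytope is closed, so the violation persists for all sufficiently close links. The design on that cube is then one on which pooled data, and the test of Si (2026), can in principle tell the two explanations apart.

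\section{Conclusion}\label{sec:conc}

On few options, heterogeneity can reproduce any distance-based comparison difficulty. On many attributes it is far more constrained. Among additive difficulty models, it can imitate only those built on a dissimilarity of negative type. Among tradeoff models, it can imitate only those whose error rate is a power series in the ratio of disadvantages to advantages. Three questions remain.

\textbf{A fixed tremble.} The links with a bounded violation factor lie between the classes in Proposition \ref{prop:fixed} and Theorem \ref{thm:link}. I do not know their exact description, or whether the Shubatt--Yang link with $\gamma=2$ is among them.

\textbf{Small designs.} The inequalities \eqref{eq:test} use high-order differences, which amplify sampling error. It would be useful to find the smallest designs, and the largest absolute violations, at estimated parameter values.

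\textbf{Both forces together.} The models tested here have a common utility function. Averaging tradeoff rules over heterogeneous attribute weights may smooth the link and make imitation easier.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=2pt}
\item Angel, O., Kechris, A. S., and Lyons, R. (2014). Random orderings and unique ergodicity of automorphism groups. \textit{Journal of the European Mathematical Society}, 16.
\item Blavatskyy, P. R. (2011). A model of probabilistic choice satisfying first-order stochastic dominance. \textit{Management Science}, 57.
\item Block, H. D. and Marschak, J. (1960). Random orderings and stochastic theories of responses. In \textit{Contributions to Probability and Statistics}. Stanford University Press.
\item Chierichetti, F. and Kumar, R. (2015). LSH-preserving functions and their applications. \textit{Journal of the ACM}, 62.
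\item Diaconis, P. and Saloff-Coste, L. (1996). Logarithmic Sobolev inequalities for finite Markov chains. \textit{Annals of Applied Probability}, 6.
\item Erd\H{o}s, P., Ko, C., and Rado, R. (1961). Intersection theorems for systems of finite sets. \textit{Quarterly Journal of Mathematics}, 12.
\item Fishburn, P. C. (1978). A probabilistic expected utility theory of risky binary choices. \textit{International Economic Review}, 19.
\item Fishburn, P. C. (1992). Induced binary probabilities and the linear ordering polytope: A status report. \textit{Mathematical Social Sciences}, 23.
\item Gr\"otschel, M., J\"unger, M., and Reinelt, G. (1985). Facets of the linear ordering polytope. \textit{Mathematical Programming}, 33.
\item Halff, H. M. (1976). Choice theories for differentially comparable alternatives. \textit{Journal of Mathematical Psychology}, 14.
\item He, J. and Natenzon, P. (2023). Random choice and differentiation. Working paper.
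\item He, J. and Natenzon, P. (2024). Moderate utility. \textit{American Economic Review: Insights}, 6.
\item Kahn, J., Kalai, G., and Linial, N. (1988). The influence of variables on Boolean functions. \textit{29th Symposium on Foundations of Computer Science}.
\item Krantz, D. H. (1964). \textit{The Scaling of Small and Large Color Differences}. PhD thesis, University of Pennsylvania.
\item Kwapie\'n, S. and Pe\l czy\'nski, A. (1970). The main triangle projection in matrix spaces and its applications. \textit{Studia Mathematica}, 34.
\item McGarvey, D. C. (1953). A theorem on the construction of voting paradoxes. \textit{Econometrica}, 21.
\item Restle, F. (1961). \textit{Psychology of Judgment and Choice}. Wiley.
\item Schoenberg, I. J. (1938). Metric spaces and positive definite functions. \textit{Transactions of the American Mathematical Society}, 44.
\item Shubatt, C. and Yang, J. (2026). Tradeoffs and comparison complexity. arXiv:2401.17578, version of October 2026.
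\item Si, S. (2026). Is complexity the problem? Testing random choice with heterogeneity. arXiv:2605.01850.
\item Talagrand, M. (1994). On Russo's approximate zero-one law. \textit{Annals of Probability}, 22.
\item Tversky, A. (1972). Choice by elimination. \textit{Journal of Mathematical Psychology}, 9.
\item Tversky, A. and Russo, J. E. (1969). Substitutability and similarity in binary choices. \textit{Journal of Mathematical Psychology}, 6.
\item Zolotarev, V. M. (1986). \textit{One-Dimensional Stable Distributions}. American Mathematical Society.
\end{list}}

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:score}}

By convexity and homogeneity, it suffices to treat the margin of one SS rule $\rho$. The all-ones matrix has score one, and $\rho=\int_0^1\mathbf 1\{\rho>t\}\,dt$. So it suffices to bound the score of
\[
E(i,j)=\mathbf 1\{\rho(x^i,y^j)>t\}
\]
by $5(\log_2K)\min\{m,(1-\theta)^{-1}\}$. Let $\mu$ be the uniform measure on $[K]^m$.

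\textit{Rectangles.} List the columns $j$ from the lowest-ranked $y^j$ to the highest. By SS, the ones in each row form an initial segment of this list. Insert each row directly after its segment, or at the front if the segment is empty. In the merged list, $E(i,j)=1$ exactly when row $i$ comes after column $j$.

Write the positions in binary with $L=\lceil\log_2(2K^m)\rceil$ digits. For $1\le\ell\le L$ and a binary string $w$ of length $\ell-1$, let $B_w$ be the rows whose position begins with $w1$, and $C_w$ the columns whose position begins with $w0$. The rectangles $B_w\times C_w$ partition the ones of $E$. At a fixed level $\ell$, the $B_w$ are disjoint, the $C_w$ are disjoint, and each has measure at most $2^{L-\ell}/K^m\le2^{2-\ell}$.

\textit{First bound.} We have $T\Pi=\Pi T=\Pi$, so $T$ and $T^{\otimes m}$ are contractions. The score of a rectangle $B\times C$ is therefore at most $\sqrt{\mu(B)\mu(C)}$ in modulus. By Cauchy--Schwarz, each level contributes at most one. The total is at most $L\le3m\log_2K$.

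\textit{Second bound.} Let $\theta<1$. Write $T=NUN$, where $N=\Pi+\sqrt\theta\,(I-\Pi)$ and $U=\Pi+(T-\Pi)/\theta$ is a contraction. Hypercontractivity for the uniform measure on $K$ points (Diaconis and Saloff-Coste, 1996) states that
\[
\|N^{\otimes m}f\|_2\le\|f\|_{1+\theta^{2\alpha}},\qquad\alpha=\frac{1-2/K}{\ln(K-1)},
\]
with $\alpha=1/2$ for $K=2$. Put $c=2/(3\ln K)$ and $\nu=c(1-\theta)/2$. Then $c\le\min\{1,2\alpha\}$, so $\theta^{2\alpha}\le\theta^c\le1-2\nu$. It follows that $\|N^{\otimes m}\mathbf 1_B\|_2^2\le\mu(B)^{1/(1-\nu)}\le\mu(B)^{1+\nu}$.

The score of $B\times C$ is thus at most $(\mu(B)\mu(C))^{(1+\nu)/2}$ in modulus. By Cauchy--Schwarz, level $\ell$ contributes at most $\min\{1,2^{(2-\ell)\nu}\}$. The total is at most
\[
2+\frac1{2^\nu-1}\le2+\frac1{\nu\ln2}\le\frac{5\log_2K}{1-\theta}.\tag*{$\square$}
\]

\subsection{Proof of Theorem \ref{thm:metric}}

\textit{(iii) implies (ii).} By Schoenberg (1938), on any finite set of levels $\delta$ is a squared Euclidean distance. So there is a centered Gaussian vector $\xi$ with $\operatorname{Var}(\xi(s)-\xi(s'))=\delta(s,s')$. Take independent copies $\xi_k$, and rank options by $u_x+\sum_k\sqrt{w_k}\,\xi_k(x_k)$, breaking ties uniformly. This gives $H(t,D)=\Phi(t/\sqrt D)$, interpreted as a limit at $D=0$. Clearly (ii) implies (i).

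\textit{Analytic extension.} Suppose $H$ is imitable with trembles. Choose $K$ levels on which $\delta$ is not identically zero. If $\delta$ is not of negative type, choose them so that the defining inequality fails on them. Regard $\delta$ as a $K\times K$ matrix and put $\delta^\circ=(I-\Pi)\delta(I-\Pi)$. Let $U$ be obtained from $\delta^\circ$ by replacing each eigenvalue with its sign, with $\sgn0=0$. Then $U\Pi=\Pi U=0$ and $\|U\|\le1$. Define
\[
D_0=K^{-1}\operatorname{tr}(\Pi\delta)>0,\qquad D_1=K^{-1}\operatorname{tr}(U\delta).
\]
Since $\operatorname{tr}\delta=0$, the eigenvalues of $\delta^\circ$ sum to $-KD_0$. Their absolute values sum to $KD_1$. Hence $D_1\ge D_0$, strictly if $\delta$ is not of negative type.

Fix $t$ and let $h(D)=2H(t,D)-1$. For $\tau>0$, use $m$ attributes of weight $\tau/m$ and the design $x^i=(t,i)$, $y^j=(0,j)$. The score $\langle\Pi+\zeta U,A\rangle$ is a polynomial in $\zeta$. By Lemma \ref{lem:score}, it is at most $C/(1-|\zeta|)$ in modulus for $|\zeta|<1$, where $C$ does not depend on $m$ or $\tau$.

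For small real $\zeta$, the matrix $(\Pi+\zeta U)/K$ is a probability distribution on pairs of levels, with mean dissimilarity $D_0+\zeta D_1>0$. By the law of large numbers and continuity, the score tends to $h(\tau D_0+\tau\zeta D_1)$ as $m\to\infty$. By Vitali's theorem, the scores converge on the whole unit disc to a holomorphic function with the same bound.

So $h$ agrees near $\tau D_0$ with a function holomorphic on the disc $|D-\tau D_0|<\tau D_1$. Since $\tau$ is arbitrary, $h$ is real analytic on $(0,\infty)$. Each extension therefore agrees with $h$ at all positive points of its disc. The discs increase with $\tau$, so the extensions are consistent, and their union contains $\{\re D>0\}$.

\textit{(i) implies (iii).} If $\delta$ is not of negative type, fix $\theta\in(D_0/D_1,1)$. The discs $|D-\tau D_0|<\tau\theta D_1$ exhaust the complex plane, and on them $|h|\le C/(1-\theta)$. By Liouville's theorem, $h$ is constant. This holds for every $t$, so difficulty does not matter. \hfill$\square$

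\subsection{Proof of Lemma \ref{lem:stable}}

By the embedding in Remark \ref{rem:cube}, it suffices to work on a cube. Let $\alpha=\varphi/\pi$, and let $\xi_k$ be independent positive variables with $\E e^{-s\xi_k}=e^{-s^\alpha}$. Rank options by $V(x)=\sum_k\xi_kx_k$. For $x\ne y$, the difference $V(x)-V(y)$ has no atoms. Its characteristic function at $t>0$ is
\[
\exp\big(-t^\alpha\,[(a+b)\cos(\varphi/2)-\mathrm i\,(a-b)\sin(\varphi/2)]\big).
\]
Use the inversion formula $\E\sgn X=\frac2\pi\int_0^\infty\operatorname{Im}\E e^{\mathrm itX}\,dt/t$, the substitution $v=t^\alpha$, and $\int_0^\infty e^{-Bv}\sin(Cv)\,dv/v=\arctan(C/B)$. The margin is
\[
\frac2\varphi\arg\big(ae^{\mathrm i\varphi/2}+be^{-\mathrm i\varphi/2}\big)=\sgn(a-b)\,\big(1-2\eta^\varphi(q)\big).
\]
The limit $\varphi\to0$ is an RU rule because the set of RU rules is closed.

The matrix $A^{(0)}$ is the margin of the utility $\sum_kx_k$ with ties broken uniformly. Subtracting the margin above shows that $\sgn(a-b)\,\eta^\varphi(q)$ has RU norm at most one. For $q<1$ we have $\varphi\,\eta^\varphi(q)=\sum_{j\ge1}(-1)^{j-1}q^j\sin(j\varphi)/j$. Hence
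\[
q^j=(-1)^{j-1}\,\frac{2j}\pi\int_0^\pi\varphi\,\eta^\varphi(q)\sin(j\varphi)\,d\varphi,
\]
and $\nRU{A^{(j)}}\le\frac{2j}\pi\int_0^\pi\varphi\,d\varphi=\pi j$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:link}}

I first show that bounds on finite differences imply analyticity, even if they deteriorate as the grid is refined. Write $\Delta_m$ for the forward difference with step $1/m$.

\begin{lemma}\label{lem:newton}
Let $f:[0,1]\to\R$ be continuous and $0<R<1$. Suppose that for $m=1,2,4,\dots$,
\[
\binom mj|\Delta_m^jf(0)|\le M_mR^{-j},\qquad j=0,\dots,m,
\]
where $M_m\le e^{o(m)}$. Then $f$ agrees on $[0,R/20]$ with a function $F$ holomorphic on $|\xi|<R$. If $M_m\le Mm^c$ with $c\ge0$, then $|F(\xi)|\le C_cM(R-|\xi|)^{-2c-2}$, where $C_c$ depends only on $c$.
\end{lemma}

\begin{proof}
Let $\varepsilon\le R/10$ be a power of $1/2$. For $m\ge1/\varepsilon$, the Newton polynomial that interpolates $f$ at $0,1/m,\dots,\varepsilon$ is
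\[
P_m(\xi)=\sum_{j=0}^{\varepsilon m}\binom mj\Delta_m^jf(0)\prod_{i=0}^{j-1}\frac{\xi-i/m}{1-i/m}.
\]
For $|\xi|\le R-2\varepsilon$, each factor in the product has modulus at most $(R-\varepsilon)/(1-\varepsilon)\le R$. So $|P_m|\le mM_m$ on that disc.

The difference $P_{2m}-P_m$ vanishes at the $\varepsilon m+1$ nodes of $P_m$, which lie in $[0,\varepsilon]$. Divide it by $\prod_{i=0}^{\varepsilon m}(\xi-i/m)$ and apply the maximum principle on $|\xi|\le R-2\varepsilon$. For $|\xi|\le R-5\varepsilon$, this gives
\[
|P_{2m}(\xi)-P_m(\xi)|\le(mM_m+2mM_{2m})\Big(\frac{R-4\varepsilon}{R-3\varepsilon}\Big)^{\varepsilon m}\le(mM_m+2mM_{2m})\,e^{-\varepsilon^2m}.
\]
These bounds are summable, so $P_m$ converges uniformly on $|\xi|\le R-5\varepsilon$. The limit equals $f$ at the dyadic rationals in $[0,\varepsilon]$, and hence on $[0,\varepsilon]$. The limits for different $\varepsilon$ agree by the identity theorem and define $F$. The largest admissible $\varepsilon$ exceeds $R/20$.

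If $M_m\le Mm^c$, adding the bounds to the one for $P_{1/\varepsilon}$ gives $|F|\le C_c'M\varepsilon^{-2c-2}$ on $|\xi|\le R-5\varepsilon$. For a given $\xi$, take $\varepsilon$ between $(R-|\xi|)/20$ and $(R-|\xi|)/10$.
\end{proof}

\textit{(iii) implies (ii).} We have $A_d=A^{(0)}-2\sum_j\eta_jA^{(j)}$. On the cube, $q\le1-1/d$ whenever $a\ne b$. For large $d$, the terms with $j>d^3$ therefore contribute at most $2\sum_{j>d^3}|\eta_j|e^{-j/d}\le4^{-d}$ to each entry. By \eqref{eq:norms}, their sum has RU norm at most one. By Lemma \ref{lem:stable}, the remaining terms have total RU norm polynomial in $d$. That (ii) implies (i) follows from \eqref{eq:norms}.

It remains to prove that (i) implies (iii), and the last claim. Assume for now only that $\Lambda_d\le e^{o(d)}$. For $s\ge0$, put $g(s)=2G(1/(1+2s))-1$. When $a>b$, the margin is $g(b/(a-b))$.

\textit{Step 1: Designs.} Let $n$ be a power of two and $K=4n-1$. Index both the $K$ letters and the $K$ attributes of a block by the nonzero vectors of $\mathbb F_2^h$, where $2^h=4n$. For letters $i$ and $j$, give $x$ the attributes $v$ with $i\cdot v=1$, and give $y$ those with $j\cdot v=0$. Then $x$ has $2n$ attributes and $y$ has $2n-1$. The number held by $y$ alone is $2n-1$ if $i=j$. Otherwise it is $n-1$, since $i$ and $j$ are linearly independent.

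Concatenate $m$ blocks, so that $d=Km$. If the words $i,j$ agree in exactly $k$ places, then $a-b=m$ and $b=m(n-1)+nk$. Thus
\[
A_d(x^i,y^j)=f(k/m),\qquad\text{where }f(\xi)=g(n-1+n\xi).
\]
Let $T_\xi$ have diagonal entries $\xi$ and off-diagonal entries $(1-\xi)/(K-1)$. Then $\|T_\xi-\Pi\|=|K\xi-1|/(K-1)$, which is at most one when $|\xi|\le R:=1-2/K$. The score is the Bernstein polynomial
\begin{equation}\label{eq:bern}
\langle T_\xi,A_d\rangle=\sum_{k=0}^m\binom mk\xi^k(1-\xi)^{m-k}f(k/m)=\sum_{j=0}^m\binom mj\Delta_m^jf(0)\,\xi^j.
\end{equation}
Lemma \ref{lem:score} and Cauchy's estimate on $|\xi|=R$ give
\begin{equation}\label{eq:cauchy}
\binom mj|\Delta_m^jf(0)|\le11\,m\,(\log_2K)\,\nSS{A_d}\,R^{-j}.
\end{equation}
The same computation applies to any margin if $f(k/m)$ is read as its average over pairs with $k$ agreements. With $K=3$, this proves \eqref{eq:test}.

\textit{Step 2: Real analyticity.} Let $s_0\ge0$ be a dyadic rational, and let $m$ be a power of two for which $s_0m$ is an integer. To the design with $n=1$, add $s_0m$ attributes held only by the options $x^i$ and $s_0m$ held only by the $y^j$. Then \eqref{eq:cauchy} holds with $f(\xi)=g(s_0+\xi)$, $R=1/3$, and $d=(3+2s_0)m$. The finitely many smaller $m$ satisfy the hypothesis of Lemma \ref{lem:newton} with some finite $M_m$. So $g$ agrees with a holomorphic function on $[s_0,s_0+1/60]$. The interiors of these intervals cover $(0,\infty)$, so $g$ is real analytic there.

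\textit{Step 3: The disc.} Put $w=s+1/2$ and $c_n=n-1/2$. Under $s=n-1+n\xi$, the disc $|\xi|<R$ becomes
\[
\mathcal D_n=\Big\{w:\ |w-c_n|<c_n-\frac1{2K}\Big\}.
\]
By \eqref{eq:cauchy} and Lemma \ref{lem:newton}, $g$ agrees on an interval starting at $s=n-1$ with a function holomorphic on $\mathcal D_n$. By Step 2 and continuity at zero, they agree at every $s\ge0$ in that disc. The discs increase to $\{\re w>0\}$, so $g$ extends holomorphically to this half-plane.

The map $s=q/(1-q)$, that is, $w=\frac{1+q}{2(1-q)}$, carries the unit disc onto the half-plane. Since $\eta(q)=(1-g(s))/2$, the error function is a power series on $[0,1)$. This proves the last claim of the theorem by contraposition.

\textit{Step 4: The coefficients.} Now assume (i). By \eqref{eq:cauchy}, we can take $M_m\le C(Km)^c$, with $C$ and $c$ independent of $K$ and $m$. Let $|q|=1-\varepsilon$. Then $|w|\le1/\varepsilon$ and $\re w\ge\varepsilon/4$. Choose $n$ with $8\varepsilon^{-3}\le n<16\varepsilon^{-3}$. We have
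\[
|w-c_n|\le c_n-\re w+\frac{|w|^2}{2c_n}\le c_n-\frac\varepsilon8,\qquad\frac1{2K}\le\frac\varepsilon{16}.
\]
So the corresponding $\xi$ satisfies $R-|\xi|\ge\varepsilon/(16n)\ge\varepsilon^4/256$. Lemma \ref{lem:newton} now gives $|\eta(q)|\le C'\varepsilon^{-c'}$ for constants $C',c'$. Cauchy's estimate with $\varepsilon=1/(j+2)$ yields $|\eta_j|\le eC'(j+2)^{c'}$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:fixed}}

\textit{Part (i).} Apply Lemma \ref{lem:stable} to $A_d=(1-2\eta_0)A^{(0)}-2\sum_{j\ge1}\eta_jA^{(j)}$.

\textit{Part (ii).} I first show that, for any RU margin $B$ and any real function $\vartheta$,
\begin{equation}\label{eq:twist}
\nRU{B(x,y)\cos(\vartheta(x)-\vartheta(y))}\le6.
\end{equation}
Let $h$ take values $\pm1$. Then $\mathbf 1\{h(x)=h(y)\}B(x,y)$ is an RU margin: keep the ranking within each class, and flip a coin to decide which class is on top. Since $h(x)h(y)=2\cdot\mathbf 1\{h(x)=h(y)\}-1$, the matrix $h(x)h(y)B(x,y)$ has norm at most three. Independent rounding extends this to $h$ with values in $[-1,1]$. Taking $h=\cos\vartheta$ and $h=\sin\vartheta$ proves \eqref{eq:twist}.

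It suffices to bound the norm of $Q_\omega(\frac{a-b}{a+b})$ uniformly over $\omega\le\bar\omega$ and $d$. Fix $c>0$ and an angle $\chi$. Draw $U$ uniformly from $[0,1]$, and set $\tau_n=(c+2)^{n+U}$ for $n\in\mathbb Z$. Condition on $U$ for now. At each stage $n$, each attribute independently receives a Poisson($\tau_n$) number of red tokens and a Poisson($c\tau_n$) number of blue tokens. An option holds the tokens of its attributes. Put the red tokens of the stage in random order, and give them independent fair signs.

If $x$ and $y$ hold the same red tokens at stage $n$, set $B_n(x,y)=0$. Otherwise, take the first red token held by only one of them. Let $B_n(x,y)$ be its sign if $x$ holds it, and minus its sign if $y$ does. This is the margin of a lexicographic preference. Define
\begin{align*}
\vartheta_n(x)&=\pi\cdot\#\{\text{negative red tokens of }x\}+\chi\cdot\#\{\text{blue tokens of }x\},\\
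W_n(x,y)&=B_n(x,y)\cos(\vartheta_n(x)-\vartheta_n(y)).
\end{align*}
Both depend on an option only through its holdings at stage $n$. Apply \eqref{eq:twist} on the set of these holdings. Given the tokens, their order, and their signs, it provides a random strict ranking of the holdings with margin $W_n/6$. Draw these rankings independently across stages.

Rank two options by the earliest stage at which their holdings differ. Almost surely there is a first stage with any tokens, since $\sum_{n<0}\tau_n<\infty$, and distinct options differ at some stage. So this defines a random strict ranking of the cube.

To compute its margin, first average $W_n(x,y)$ over the signs. The cosine contains the product of the signs of all red tokens held by only one of $x,y$, and $B_n$ contains the sign of the first of them. The average therefore vanishes unless there is exactly one such token. Including the independent blue tokens gives
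\[
\E W_n(x,y)=\tau_n(a-b)\,e^{-\tau_n(a+b)}\ \re\exp\big(-c\tau_n[a(1-e^{\mathrm i\chi})+b(1-e^{-\mathrm i\chi})]\big).
\]
Since $(1+c)\sum_{k<n}\tau_k=\tau_n$, the holdings agree at all earlier stages with probability $e^{-\tau_n(a+b)}$. Put $\psi=2+c(1-e^{\mathrm i\chi})$ and $\omega=|\arg\psi|$. Summing over $n$ and averaging over $U$, the margin is
\[
\frac{a-b}{6\ln(c+2)}\re\int_0^\infty e^{-\tau(a\psi+b\bar\psi)}\,d\tau=\frac{\cos\omega}{6|\psi|\ln(c+2)}\ Q_\omega\Big(\frac{a-b}{a+b}\Big).
\]
At $\chi=0$ we have $\omega=0$. At $\chi=c^{-1/2}$ we have $\re\psi\le5/2$, while $|\operatorname{Im}\psi|\to\infty$ as $c\to\infty$. So for one large $c$, varying $\chi$ produces every $\omega\in[0,\bar\omega]$. Since $|\psi|\le2+2c$, the required norm is at most $6(2+2c)\ln(c+2)/\cos\bar\omega$.

\textit{Part (iii).} Let $2G-1$ agree with the polynomial $P$ on $[0,1]$, and suppose $\Lambda_d\le\Lambda$ for all $d$. Fix $n$ in the design of Step 1 above. Then $f(\xi)=P(1/(2n-1+2n\xi))$ is holomorphic on $|\xi|<R$. By Lemma \ref{lem:score}, the polynomials \eqref{eq:bern} are locally bounded on this disc, uniformly in $m$. They converge to $f$ on $[0,R)$, and hence on the whole disc by Vitali's theorem.

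Take $\xi=-R+K^{-2}$. Then $\|T_\xi-\Pi\|=1-1/(K(K-1))$, and $2n-1+2n\xi=1/K+2n/K^2$ lies in $[1/K,2/K]$. Lemma \ref{lem:score} thus gives $|P(r)|\le11\Lambda K^2\log_2K$ for some $r\in[K/2,K]$. Letting $n\to\infty$ shows that $P$ has degree at most two. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:dom}}

Identify options in $\{0,1\}^d$ with subsets of $[d]$. Write $\rho$ as the expectation of a random SS type $\tilde\rho$ with ranking $\succ$. Since $\eta(0)=0$, every type with positive weight has $\tilde\rho(x,y)=1$ whenever $x\supsetneq y$. Also, $x\succ y$ implies $\tilde\rho(x,y)\ge\tilde\rho(y,y)=1/2$. Hence $\succ$ extends strict inclusion. Finally, if $x\succ z$ and $x^+\supsetneq x$, then $\tilde\rho(x^+,z)\ge\tilde\rho(x^+,x)=1$. Taking expectations,
\begin{equation}\label{eq:rank}
\Pr[x\succ y]\le2\rho(x,y),\qquad\Pr[x\succ z]\le\rho(x^+,z).
\end{equation}

\textit{Upper bound.} Take integers $a>b\ge1$ and $d=a+b$. For a given type, consider the sets $x$ of size $b$ with $\tilde\rho(x,x^c)>0$. Suppose two of them are disjoint, say $x\succ y$. Then $x\subsetneq y^c$, so $0=\tilde\rho(x,y^c)\ge\tilde\rho(y,y^c)>0$, a contradiction.

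By the Erd\H{o}s--Ko--Rado theorem (1961), when $d\ge2b$ a pairwise intersecting family contains at most a fraction $b/d$ of the $b$-subsets of $[d]$. Averaging over $x$ and over types gives $\eta(b/a)\le b/(a+b)$. Continuity extends this to all $q$.

\textit{Lower bound.} I use the following two facts. Let $\mathcal F$ be an increasing family of subsets of $[d]$. Let a random set $x$ contain each element independently with probability $p$, and put $\mu(p)=\Pr[x\in\mathcal F]$. Let $I_k$ be the probability that $k$ is pivotal, meaning that $x\cup\{k\}\in\mathcal F$ and $x\setminus\{k\}\notin\mathcal F$. Then $\mu'(p)=\sum_kI_k$, by the Margulis--Russo formula. If $p\in[1/2,5/8]$ and $\mu(p)\in[1/4,3/4]$, then
\begin{equation}\label{eq:kkl}
\max_kI_k\ge\exp\Big(-C_0\sum_kI_k\Big)
\end{equation}
for an absolute constant $C_0$ (Kahn, Kalai, and Linial, 1988; Talagrand, 1994, Theorem 1.1).

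\textit{Step 1: A coarse threshold.} Draw a type and an independent uniform $z\subseteq[d]$. Let $\mathcal F=\{x:x\succ z\}$, which is increasing. Given the type, $\mu(1/2)$ is uniform on $\{0,2^{-d},\dots,1-2^{-d}\}$. So its mean tends to $1/2$, and for $d\ge2$ it lies in $[1/4,1/2]$ with probability at least $1/4$.

Choose $\varepsilon_0\in(0,1/8]$ with $G(2\varepsilon_0)<1/2+1/32$. Apply the second inequality in \eqref{eq:rank}, with $x^+$ obtained by adding one element to $x$; the event $x=[d]$ has vanishing probability. For the pair $(x^+,z)$, the law of large numbers gives $a/d\to p/2$ and $b/d\to(1-p)/2$. Hence $\limsup_d\E\mu(1/2+\varepsilon_0)\le G(2\varepsilon_0)$.

For large $d$, the nonnegative increment $\mu(1/2+\varepsilon_0)-\mu(1/2)$ thus has mean at most $1/32$. It exceeds $1/4$ with probability at most $1/8$. Therefore, with probability at least $1/8$ over the type and $z$,
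\begin{equation}\label{eq:coarse}
\mu(p)\in[1/4,3/4]\quad\text{for all }p\in[1/2,1/2+\varepsilon_0].
\end{equation}

\textit{Step 2: An influential attribute.} Put $c_0=\exp(-3C_0/\varepsilon_0)$ and $\varepsilon=c_0\varepsilon_0/24$. Draw $p$ uniformly from $[1/2,1/2+\varepsilon_0]$, independently of the type and $z$. Since $\mu$ is nondecreasing with values in $[0,1]$, the averages of $\mu'(p)$ and $\mu(p+\varepsilon)-\mu(p)$ over $p$ are at most $1/\varepsilon_0$ and $\varepsilon/\varepsilon_0$. So, with probability at least $1/3$ over $p$,
\begin{equation}\label{eq:slow}
\mu'(p)\le3/\varepsilon_0\qquad\text{and}\qquad\mu(p+\varepsilon)-\mu(p)\le c_0/8.
\end{equation}
When \eqref{eq:coarse} and \eqref{eq:slow} hold, \eqref{eq:kkl} gives some $k$ with $I_k\ge c_0$.

Take independent uniform variables $U_1,\dots,U_d$ on $[0,1]$, and set $x=\{\ell:U_\ell\le p\}$ and $x'=\{\ell:U_\ell\le p+\varepsilon\}$. With probability $I_k(1-p-\varepsilon)\ge c_0/4$, the element $k$ is pivotal for $x$ and lies outside $x'$. By \eqref{eq:slow}, the event $\{x\notin\mathcal F,\ x'\in\mathcal F\}$ has probability at most $c_0/8$. So with probability at least $c_0/8$, we have $k\notin x'$, $x\cup\{k\}\in\mathcal F$, and $x'\notin\mathcal F$. In that case $x\cup\{k\}\succ x'$. Averaging over all the randomness gives, for all large $d$,
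\begin{equation}\label{eq:lower}
\sum_{k=1}^d\Pr\big[k\notin x',\ x\cup\{k\}\succ x'\big]\ge\frac{c_0}{192}.
\end{equation}

\textit{Step 3: Comparison with the model.} If $k\notin x'$, then against $x\cup\{k\}$ the option $x'$ has advantage $|x'\setminus x|$ and disadvantage one. The variable $|x'\setminus x|$ is binomial with mean $\varepsilon d$, and falls below $\varepsilon d/2$ with probability at most $e^{-\varepsilon d/8}$. The pair $(x,x')$ is independent of the type. By the first inequality in \eqref{eq:rank}, for large $d$ the left side of \eqref{eq:lower} is at most
\[
2d\max_{q\le2/(\varepsilon d)}\eta(q)+d\,e^{-\varepsilon d/8}.
\]
By Theorem \ref{thm:link}, $\eta'(0)$ exists, and it is nonnegative. If it were zero, this bound would tend to zero, contradicting \eqref{eq:lower}.

\textit{Sharpness.} The error functions of Lemma \ref{lem:stable} have slopes $(\sin\varphi)/\varphi$ at zero, and their limit $q/(1+q)$ has slope one. \hfill$\square$

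\subsection{Proof of Proposition \ref{prop:app}}

Throughout, $r=(1-q)/(1+q)$.

\textit{Logit.} The partial fraction expansion of $\tanh$ gives
\[
2G(r)-1=\tanh(\beta r/2)=\sum_{k\ge0}\frac{4\beta r}{\beta^2r^2+(2k+1)^2\pi^2}=\sum_{k\ge0}c_kQ_{\omega_k}(r),
\]
where $c_k>0$ and $\tan\omega_k=\beta/((2k+1)\pi)$. Setting $r=1$ shows that $\sum_kc_k=\tanh(\beta/2)$. Apply Proposition \ref{prop:fixed}(ii). For $\beta\le\pi$ we may take $\bar\omega=\pi/4$, so the bound tends to zero with $\beta$.

\textit{Probit.} Suppose condition (iii) of Theorem \ref{thm:link} holds. Then $|\eta'(q)|\le C(1-|q|)^{-C}$ on the unit disc, where $\eta(q)=\Phi(-\beta r)$ by analytic continuation. Take $r=te^{\mathrm i\pi/3}$ with $t\to\infty$. Then $1-|q|^2=4\re r/|1+r|^2$ is of order $1/t$. But
\[
|\eta'(q)|=\frac{2\beta\,|e^{-\beta^2r^2/2}|}{\sqrt{2\pi}\,|1+q|^2}\ge\frac{\beta\,e^{\beta^2t^2/4}}{2\sqrt{2\pi}},
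\]
a contradiction. So $\Lambda_d$ is not even polynomially bounded.

\textit{Power ratio.} Here $\eta(q)=q^\gamma/(1+q^\gamma)$. If $\gamma$ is not an integer, this is not a power series, and Theorem \ref{thm:link} applies. If $\gamma$ is an integer, expanding in powers of $q$ shows that
\[
1-2\eta(q)=\frac{1-q^\gamma}{1+q^\gamma}=\frac1\gamma\sum_{\zeta^\gamma=-1}\re\frac{\zeta+q}{\zeta-q}=\frac1\gamma\sum_{\zeta^\gamma=-1}\frac{1-q^2}{|\zeta-q|^2}.
\]
Each root has the form $\zeta=-e^{\pm2\mathrm i\omega}$ with $0\le\omega<\pi/2$, and its term equals $Q_\omega(r)$. So Proposition \ref{prop:fixed}(ii) applies. By Theorem \ref{thm:dom}, exact imitation requires $0<\eta'(0)\le1$, which forces $\gamma=1$. The case $\gamma=1$ is in Lemma \ref{lem:stable}.

\textit{Shubatt--Yang.} Here $\eta(q)=\kappa+(\frac12-\kappa)(2q/(1+q))^\gamma$. For $\gamma=1$, the margin is $1-2\kappa$ times the RU margin with error function $q/(1+q)$. If $\gamma$ is not an integer, $\eta$ is not a power series, and Theorem \ref{thm:link} applies. If $\gamma\ge3$ is an integer, Proposition \ref{prop:fixed}(iii) applies. If $\kappa=0$ and $\gamma=2$, then $\eta'(0)=0$, and Theorem \ref{thm:dom} rules out exact imitation. \hfill$\square$

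\end{document}
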